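# Relay states and the limits of optimal attractor packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Vastola proposed arranging $M$ attractor states so that noisy encoding, distance-driven transitions and Bayesian decoding together reproduce the statistics of a Markov environment, and studied symmetric arrangements. How much more can an arbitrary arrangement do? We show that encoding errors can route transitions through a small set of relay states. If $M\ge e^b(40n/\epsilon)^{23}$, where $b$ is the encoding bias, then every coarse-grained chain with categories of size at least $M/n$, reversible or not, can be matched to within Kullback–Leibler error $\epsilon$ using activity $O(\log(n/\epsilon))$. This order of activity is optimal, and a condition polynomial in $1/\epsilon$ on $Me^{-b}$ is necessary. Conversely, when occupancy is uniform and transition probabilities are $O(1/M)$, bounded activity does no better than coarse-graining. Symmetric arrangements, and all arrangements with perfect encoding, can be far worse than the optimum. On one explicit family of chains they need activity linear in $M$. On another, for any fixed bias and sufficiently small activity penalty, they miss the optimal cost by order $\log M$, the largest order possible.

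## 1. Introduction

Much of what an animal must anticipate has a direction: one phase of a stride follows another, and one syllable of a song cues the next. Distances between internal states have no direction. If the chance of hopping between two attractors depends only on how far apart they are, which environments can a neural representation mirror?

Vastola (2024) introduced a model in which this question is precise. An environment state is encoded noisily as an attractor, the attractor hops to a nearby one, and the result is decoded. The attractors are placed to minimize prediction error plus a penalty on activity. Guided by the Purkiss principle (Waterhouse, 1983), that work optimized over arrangements that share the symmetries of the environment. It left open whether these are optimal, and whether the optimum is unique.

Neighboring results point in both directions. With perfect encoding the model is stochastic neighbor embedding (Hinton and Roweis, 2002), which is convex in the Gram matrix (Globerson and Roweis, 2005). Du et al. (2026) use convexity to prove that symmetry passes to the optimum in a related softmax model. On the other hand, a rank constraint can force symmetry breaking (Chlon and Chlon, 2026), and heterogeneity can improve a ring memory (Kilpatrick et al., 2013). Attractor networks can also emulate Markov chains when given directed connections and auxiliary populations (Bernstein et al., 2017). The packing problem has no rank constraint, no directed connections and no spare states.

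In this paper, we show that encoding noise supplies what is missing. Given enough states, a few of them can be set aside as relays, and encoding errors can steer the others through these relays along any prescribed coarse dynamics (Theorem 1). Lower bounds show that the activity used is optimal up to a constant, and that many states are needed (Theorem 2). For chains with uniform occupancy and bounded density, coarse dynamics is all that bounded activity can represent (Theorem 3). Finally, we determine the worst-case order of the price of symmetry (Theorem 5 and Corollary 6). The idea of extra states enlarging what a restricted dynamics can implement appears in Owen et al. (2019), and directed motion from alternating reversible steps is familiar from ratchets (Astumian and Bier, 1994).

## 2. Mathematical formulation of the problem

We use Vastola's model, in coordinates where the noise is isotropic.

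**Environment.** There are $M\ge3$ states, with occupancy $p_0(x)$ and transition probabilities $p(y|x)$, where $p(x|x)=0$. We write $\mathbb E_p$ for the average over $x\sim p_0$ and $y\sim p(\cdot|x)$, and $H=-\mathbb E_p\log p(y|x)$. The chain is *balanced* if $p_0$ is uniform and stationary. It is *one-way* if $p(y|x)\,p(x|y)=0$ for all $x,y$.

**Packing.** A packing assigns to each state a point $r_x$ in a Euclidean space of dimension at least $M$. With $d_{xy}=\|r_x-r_y\|$ and bias $b\ge0$, put
$$W_{xy}=(1-\delta_{xy})e^{-d_{xy}^2/2},\qquad Z_x=\sum_yW_{xy},\qquad K=W+e^bI,\qquad S_x=e^b+Z_x .$$
Encoding, internal dynamics and decoding are the stochastic matrices
$$E_{xu}=\frac{K_{xu}}{S_x},\qquad Q_{uv}=\frac{W_{uv}}{Z_u},\qquad D_{vy}=\frac{E_{yv}}{c_v},\quad\text{where } c_v=\sum_yE_{yv}.$$
The represented chain is $p_{int}(y|x)=(EQD)_{xy}$. *Perfect encoding* is the limit $b=\infty$, where $p_{int}=Q$.

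**Cost function.** The error, the activity and the cost are
$$L=\mathbb E_p\log\frac{p(y|x)}{p_{int}(y|x)},\qquad A=\sum_xp_0(x)\|r_x\|^2,\qquad J=L+\frac\alpha2A,$$
with $\alpha>0$. We keep the entropy term in $L$, so $J\ge0$. The infimum of $J$ over packings is $J^*$.

**Coarse models.** A *coarse model of resolution $n$* consists of a partition of the states into categories of sizes $N_i\ge M/n$, and a stochastic matrix $\Pi$ on the categories. It predicts $\hat p(y|x)=\Pi_{ij}/N_j$ when $x$ is in category $i$ and $y$ is in category $j$. Let $L_n$ be the least value of $\mathbb E_p\log(p/\hat p)$ over these models. This is a version of Kullback–Leibler aggregation (Deng et al., 2011).

Our running example is the *$n$-sequence*, for $n\ge2$. It has uniform occupancy and $n$ categories of equal size $N$ arranged in a cycle, and it moves to a uniformly random state of the next category. It has $L_n=0$, and it is one-way when $n\ge3$. The four-state ring studied by Vastola is the $2$-sequence with $N=2$.

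## 3. Initial observations: errors, symmetry and perfect encoding

**Forbidden transitions.** Let
$$\mu(x,u,v,y)=p_0(x)E_{xu}Q_{uv}D_{vy}$$
be the law of one pass through the model. Let $\mathcal F$ be the event $p(y|x)=0$. Jensen's inequality gives
$$L\ge-\log(1-\mu(\mathcal F))\ge\mu(\mathcal F).\tag{1}$$

**The collapsed packing.** If all points are at the origin, then for $y\ne x$,
$$p_{int}(y|x)=\frac1M\Big(1+\frac{\omega^2}{M-1}\Big),\qquad \omega=\frac{e^b-1}{e^b+M-1}.$$
This packing therefore has $J\le\log M-H$. All entries of its $p_{int}$ are at most $1/(M-1)$.

**Symmetry.** A symmetry of the chain is a permutation that preserves $p_0$ and $p$. A packing is *symmetric* if every symmetry preserves its distances. The chain is *transitive* if its symmetries can take any state to any other; such a chain is balanced. In a symmetric packing of a transitive chain, $Z_x$ is constant. Hence $E=D$ and $Q$ are symmetric, doubly stochastic matrices, and so is $p_{int}=EQE$.

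**Perfect encoding.** The quantity $-\log Q_{xy}=d_{xy}^2/2+\log\sum_{u\ne x}e^{-d_{xu}^2/2}$ is convex in the Gram matrix of the packing. At $b=\infty$, averaging the Gram matrix over the symmetries therefore preserves $A$ and cannot increase $L$. Every packing with perfect encoding is thus matched or beaten by a symmetric one.

## 4. Results: what packings can represent, and at what cost

### 4.1. Packing a coarse-grained environment

**Theorem 1.** *Let $n\ge1$, $0<\epsilon\le1$ and $t=40n/\epsilon$. If $M\ge e^bt^{23}$, then every chain on $M$ states, with any occupancy, has a packing with*
$$L\le L_n+\epsilon\qquad\text{and}\qquad \max_x\|r_x\|^2\le25\log t .$$

No symmetry or reversibility is assumed, and the activity does not depend on $M$.

The construction (Appendix A) turns a small fraction of the states into relay groups $U_i$ and $V_{ij}$. With high probability, one pass through the model follows the route
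$$\text{category } i\ \xrightarrow{\ \text{encode}\ }\ U_i\ \xrightarrow{\ \text{hop}\ }\ V_{ij}\ \xrightarrow{\ \text{decode}\ }\ \text{category } j .$$
Ordinary states are spread out along private directions. They are closer to the relays than to each other, so they are almost always encoded as relays. The size of $V_{ij}$ is nearly proportional to $\Pi_{ij}$, which sets the probability of the hop.

The last step uses Bayes' rule. A state of category $j$ is rarely encoded into $V_{ij}$, but such states far outnumber the relays. They are therefore the most likely explanation for finding the system there.

### 4.2. How much activity and how many states are needed

**Theorem 2.** *The following hold for every packing and every $b\in[0,\infty]$.*

*(a) For a balanced chain, $L\ge\log(M-1)-H-\log2-\frac{M}{M-1}A$.*

*(b) For the $n$-sequence, $L\le\epsilon\le1$ implies $A\ge\frac18\log\frac{n}{33\epsilon}$.*

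*(c) For a balanced one-way chain, $L\ge\frac1{25}\,(1+Me^{-b})^{-3}$.*

The proof is in Appendix B. Part (a) says that each nat of prediction costs about one unit of activity. Part (b) shows that the activity in Theorem 1 is optimal up to a constant factor, jointly in $n$ and $\epsilon$.

Part (c) holds however much activity is available. It shows that both the factor $e^b$ and a polynomial dependence on $1/\epsilon$ are needed in Theorem 1. In particular, along a family of $n$-sequences with $n\ge3$ fixed, the least achievable error tends to zero if and only if $Me^{-b}\to\infty$. An encoder that is too accurate cannot represent a cycle with a direction.

### 4.3. What bounded activity can represent

Theorem 1 has a converse when no transition is much more likely than average.

**Theorem 3.** *For all $\kappa\ge1$ and $A_0,\epsilon>0$ there is an $n$, independent of $M$ and $b$, with the following property. If $p_0$ is uniform and $p(y|x)\le\kappa/M$ for all $x,y$, then every packing with $A\le A_0$ has $L\ge L_n-\epsilon$.*

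Together the two theorems give the optimal cost for many states and a weak activity penalty.

**Corollary 4.** *Consider a family of chains with uniform occupancy and $p(y|x)\le\kappa/M$, for a fixed $\kappa$, along which $Me^{-b}\to\infty$. Then*
$$\lim_{\alpha\to0}\ \limsup_{M\to\infty}J^*\;=\;\lim_{n\to\infty}\ \limsup_{M\to\infty}L_n .$$

Both proofs are in Appendix C. The right side makes no reference to geometry. For example, take a ring with $p(y|x)\propto f((y-x)/M)$ for $y\ne x$, where $f$ is positive and continuous on the circle. Dividing the ring into short arcs shows that both sides vanish, even when $f$ describes a drift.

### 4.4. The price of symmetry

We need one more example. For a prime $q$, the *plane chain* has one category of $N$ states for each point and each line of the projective plane over $\mathbb F_q$. Its occupancy is uniform, and it moves to a uniformly random state of an incident category. It is transitive and reversible, and $L_n=0$ for $n=2(q^2+q+1)$.

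**Theorem 5.** *Suppose that a packing is symmetric, with any bias, or that encoding is perfect.*

*(a) For a transitive chain, $L\ge\bar L:=\mathbb E_p\log(p/\bar p)$, where $\bar p(y|x)=\frac12\,(p(y|x)+p(x|y))$. For one-way chains $\bar L=\log2$.*

*(b) For the $2$-sequence, $L\ge\frac13e^{-A/(N-1)}$.*

*(c) For the plane chain, $L\ge\log(q/5)-2A/\sqrt q$.*

*Conversely, for every bias and $0<\epsilon\le\frac12$, every transitive chain has a symmetric packing with $L\le\bar L+4\epsilon$ and $A\le M\log(e/\epsilon)$.*

The proof is in Appendix D. Part (a) says that these packings cannot represent direction at any price.

Part (b) says that they can be very expensive even for a reversible chain. To reach error $\epsilon$ on the $2$-sequence they need $A\ge(M/2-1)\log\frac1{3\epsilon}$. Theorem 1 uses only $A\le25\log(80/\epsilon)$, once $M\ge e^b(80/\epsilon)^{23}$. The last statement of the theorem shows that growth linear in $M$ is the worst that can happen for a transitive reversible chain.

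Part (c) gives a large gap in the cost itself.

**Corollary 6.** *Fix a finite $b\ge0$ and $0<\alpha\le1/100$. There are plane chains with arbitrarily large $M$ on which every symmetric packing, and every packing with perfect encoding, has*
$$J\ge J^*+\tfrac1{120}\log M,$$
*where $J^*$ is the optimum at bias $b$. If instead $\alpha=4/\sqrt q$, then along the same chains $J^*\to0$, while those packings have $J\ge\frac1{70}\log M$ for large $q$.*

*Proof.* Put $\epsilon=1/q$, $t=40nq$ and $N=\lceil e^bt^{23}/n\rceil$. Then $\log t=(3+o(1))\log q$ and $\log M=(69+o(1))\log q$. Theorem 1 gives
$$J^*\le\frac1q+\frac{25}2\,\alpha\log t .$$
This is at most $(\frac38+o(1))\log q$ if $\alpha\le1/100$, and it tends to zero if $\alpha=4/\sqrt q$. By Theorem 5(c), the other packings have $J\ge\log(q/5)$ whenever $\alpha\ge4/\sqrt q$. Since $\frac{5}{8\cdot69}>\frac1{120}$, both claims follow. ∎

The collapsed packing is symmetric and costs at most $\log M$, so no gap of larger order is possible. On these chains $J$ is continuous and coercive, so minimizers exist. None is symmetric, and hence the minimizer is not unique up to isometry.

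## 5. Discussion

Encoding noise plays two roles in the packing problem. In a symmetric packing of a transitive chain, it only blurs the internal dynamics. In an asymmetric packing, it can carry the system to a different part of the landscape from the one the decoder treats as its home. The hop $Q$ always obeys detailed balance, but the encoder does not leave the system in equilibrium, and this is where direction comes from.

We have not optimized constants. The exponent $23$ makes Theorem 1 a statement about the limits of the model, far outside the range of realistic circuits. Theorem 2(c) forces only $Me^{-b}\gtrsim\epsilon^{-1/3}$, and we do not know the true exponent. Our results determine the order of the required activity and of the price of symmetry. They do not identify exact minimizers, and they do not show that the symmetric ansatz fails for the uniform chain or the four-state ring.

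Two questions seem natural. Can $M$ be replaced by $e^H$ in Theorem 2(c)? This would rule out accurate representations of long directed cycles with one state per category. And what replaces Theorem 3 for sparse chains?

## Appendix A. Details of the relay construction

We prove Theorem 1. Fix a coarse model that attains $L_n$. It has $k\le n$ categories. Put $\theta=n/t\le1/40$ and $m=\lceil M/t^3\rceil$, so that
$$e^bt^{20}\le M/t^3\le m\le2M/t^3 .$$
Choose integers $m_{ij}\ge(m-n)\Pi_{ij}$ with $\sum_jm_{ij}=m$, by rounding up and distributing the remainder.

**Choosing the relays.** Let $p_1$ be the law of $y$ under $\mathbb E_p$. The relays are the $2km$ states with the smallest values of $p_0+p_1$. A transition starts or ends at a relay with probability at most $4km/M\le8n/t^3$.

Divide the relays arbitrarily into groups $U_i$ of size $m$ and $V_{ij}$ of size $m_{ij}$. Let $X_i$ be the set of remaining, *ordinary* states of category $i$.

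**Placing the states.** Take orthonormal vectors $\mathbf a_i,\mathbf f_i,\mathbf g_i$ for each category and $\mathbf h_x$ for each state. Set
$$\frac{r_x}{\sqrt{\log t}}=\begin{cases}\mathbf a_i+\mathbf f_i+\sqrt{23}\,\mathbf h_x,&x\in X_i,\\ \mathbf a_i+\mathbf g_i+\sqrt{13}\,\mathbf h_x,&x\in U_i,\\ 4\mathbf g_i+\mathbf f_j,&x\in V_{ij}.\end{cases}$$
These $M$ vectors span at most $M$ dimensions. Their squared norms are $25\log t$, $15\log t$ and $17\log t$. For distinct states, $\log_tW$ is given by the following table.

| | $X_l$ | $U_l$ | $V_{ll'}$ |
|---|---|---|---|
| $X_i$ | $-25+2\delta_{il}$ | $-20+\delta_{il}$ | $-21+\delta_{il'}$ |
| $U_i$ | | $-15+2\delta_{il}$ | $-16+4\delta_{il}$ |
| $V_{ii'}$ | | | $-17+16\delta_{il}+\delta_{i'l'}$ |

**Encoding.** Let $x\in X_i$. The group $U_i$ contributes $mt^{-19}$ to $S_x$. There are four other contributions, each at most $nmt^{-20}$: the bias $e^b$, the ordinary states (at most $Mt^{-23}$), the other $U$ groups, and the $V$ groups. Hence
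$$mt^{-19}\le S_x\le(1+4\theta)\,mt^{-19}.\tag{2}$$
So $x$ is encoded into $U_i$ with probability at least $1/(1+4\theta)$.

**Hopping.** Let $u\in U_i$. The set $\bigcup_jV_{ij}$ contributes $mt^{-12}$ to $Z_u$. The ordinary states, the $U$ groups and the other $V$ groups each contribute at most $nmt^{-13}$. So $u$ hops into $V_{ij}$ with probability at least $(m_{ij}/m)/(1+3\theta)$.

**Decoding.** Let $v\in V_{ij}$. We bound the contributions to $c_v=\sum_wE_{wv}$.

- By (2), $X_j$ contributes at most $N_j/(mt)$.
- By (2), the other ordinary states contribute at most $M/(mt^2)\le\theta N_j/(mt)$.
- A state $w$ in a $U$ group has $W_{wv}\le t^{-12}$ and $S_w\ge mt^{-12}$. These states contribute at most $n$ in total.
- The states of $V_{ij}$ coincide, so $E_{wv}=E_{vw}$ for each of them. They contribute at most $1$.
- A state $w$ in another $V$ group has $W_{wv}\le1/t$ and $S_w\ge1+(m-1)/t\ge m/t$. These states contribute at most $n$.

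The relays thus contribute at most $3n\le t/2\le\theta N_j/(mt)$, and
$$c_v\le(1+2\theta)\frac{N_j}{mt}.$$
For $y\in X_j$, (2) gives $E_{yv}\ge1/((1+4\theta)mt)$. Therefore
$$D_{vy}\ge\frac1{(1+4\theta)(1+2\theta)N_j}.$$

**Total error.** Multiply the three bounds and use $1-n/m\ge e^{-\theta}$. For ordinary $x$ and $y$, this gives
$$p_{int}(y|x)\ge e^{-14\theta}\,\hat p(y|x).$$

For the other pairs a crude bound suffices. All entries of $K$ are at least $t^{-25}$, and $Mt^{-25}\le S_x\le2M$ for all $x$. So every $E_{yv}\ge t^{-25}/(2M)$, and every $c_v\le S_v/(Mt^{-25})\le2t^{25}$. Every entry of $D$, and hence of $p_{int}$, is then at least $t^{-50}/(4M)$. Since $\hat p\le n/M$, we have $p_{int}\ge t^{-51}\hat p$ everywhere. Consequently
$$L-L_n=\mathbb E_p\log\frac{\hat p}{p_{int}}\le14\theta+\frac{8n}{t^3}\cdot51\log t\le15\theta\le\epsilon,$$
because $408\log t\le t^2$ for $t\ge40$. ∎

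## Appendix B. Details of the lower bounds

We prove Theorem 2 for finite $b$. The case $b=\infty$ follows by continuity.

**Part (a).** Put $s_y=\sum_vD_{vy}$ and $s'_x=\sum_uQ_{ux}$. Each has uniform average $1$. Since $Q_{uv}\le1/Z_u$,
$$p_{int}(y|x)\le s_y\sum_u\frac{E_{xu}}{Z_u}=\frac{s_y}{S_x}\Big(\frac{e^b}{Z_x}+s'_x\Big)\le\frac{s_y(1+s'_x)}{Z_x}.$$
Under $\mathbb E_p$, both $x$ and $y$ are uniform. Jensen's inequality gives $\mathbb E_p\log s_y\le0$ and $\mathbb E_p\log(1+s'_x)\le\log2$. It also gives
$$\mathbb E_p\log Z_x\ge\log(M-1)-\frac1{M(M-1)}\sum_{x,y}\frac{d_{xy}^2}2\ge\log(M-1)-\frac M{M-1}A .$$
Combining these bounds proves (a).

**Part (b).** Here $H=\log N$, so (a) gives
$$2A\ge\log n-\log4-1.\tag{3}$$

Let $\mu^0$ be the path law of the collapsed packing. By Section 3, $\mu^0(\mathcal F)\ge1-N/(M-1)\ge1/3$. Collapsing the packing maximizes every $S_x$ and $Z_x$, so
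$$\mu(x,u,v,y)\ge\mu^0(x,u,v,y)\,\frac{e^{-(d_{xu}^2+d_{uv}^2+d_{vy}^2)/2}}{c_v}.$$

The conditional law $\mu^0(\cdot\,|\,\mathcal F)$ is invariant under the symmetries of the chain, so each of $x,u,v,y$ is uniform under it. Each squared distance then has mean at most $4A$. Also, $\log c_v$ has mean at most $0$, because $c_v$ has mean $1$. Jensen's inequality and (1) give
$$\epsilon\ge\mu(\mathcal F)\ge\tfrac13e^{-6A},\qquad\text{so}\qquad 6A\ge\log\frac1{3\epsilon}.$$
Adding this to (3) proves (b), since $12e<33$.

**Part (c).** We first need a geometric fact: states that are close to a common state must be fairly close to each other.

**Lemma 7.** *For every packing and every state $v$, we have $\sum_yW_{vy}^2/Z_y\le3$.*

*Proof.* Translate so that $r_v=0$, and let all indices range over states other than $v$. Put $w_y=W_{vy}$ and $\xi_y=w_y/Z_y$. The sum in question is $s=\sum_yw_y\xi_y=\sum_yZ_y\xi_y^2$.

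For $y\ne z$ we have $W_{yz}=w_yw_ze^{r_y\cdot r_z}\ge w_yw_z(1+r_y\cdot r_z)$. Hence
$$s\ge\sum_{y\ne z}W_{yz}\xi_y\xi_z\ge s^2+\Big\|\sum_yw_y\xi_yr_y\Big\|^2-\sum_yw_y^2\xi_y^2(1+\|r_y\|^2).$$
Since $w_y(1+\|r_y\|^2)\le2$ and $w_y\le Z_y$, the last sum is at most $2s$. Thus $s^2\le3s$. ∎

Now put $\lambda=1+Me^{-b}$ and $\phi_u=Z_u/c_u$. Tilt the path law to $\Gamma=\mu\cdot p(y|x)/p_{int}(y|x)$, whose endpoints follow the true chain. For any positive function $f$ of the path, Jensen's inequality gives
$$\mathbb E_\Gamma\log f\le L+\log\mathbb E_\mu[f\,\mathbf 1_{p(y|x)>0}].\tag{4}$$
We apply this to three functions.

*First, $f_1=\phi_u/\phi_v$.* We have
$$\mu(x,u,v,y)=\frac{E_{xu}W_{uv}E_{yv}}{MZ_uc_v},$$
so reversing a path multiplies its probability by $f_1$. In a one-way chain, the reverse of an allowed transition is forbidden. By (1),
$$\mathbb E_\mu[f_1\mathbf 1_{p(y|x)>0}]\le\mu(\mathcal F)\le L.$$

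*Second, $f_2=Z_x/\phi_u$.* Separating the term $x=u$ gives
$$\mathbb E_\mu f_2=\frac1M\sum_u\frac{c_u}{Z_u}\sum_xK_{xu}\frac{Z_x}{S_x}\le\frac1M\sum_u\frac{c_u}{Z_u}\,(Z_u+Z_u)=2 .$$

*Third, $f_3=(\phi_v/Z_y)^{1/2}$.* We have $c_v\ge e^b/S_v$ and $c_v\ge S_v/(e^b+M)$. It follows that $c_v\ge\lambda^{-1/2}$ and $\phi_v\le\lambda e^b$. Condition on $v$ and separate the term $y=v$. Using $S_y\ge e^b$, the Cauchy–Schwarz inequality and Lemma 7,
$$\mathbb E_\mu[f_3\,|\,v]\le c_v^{-1/2}+\frac{\phi_v^{1/2}}{c_ve^b}\sum_y\frac{W_{vy}}{Z_y^{1/2}}\le\lambda^{1/4}+\lambda\sqrt{3Me^{-b}}\le3\lambda^{3/2}.$$

The product $f_1f_2f_3^2$ equals $Z_x/Z_y$. Its logarithm has mean zero under $\Gamma$, because the chain is balanced. Summing the three instances of (4), with the third counted twice, gives
$$0\le4L+\log(18L\lambda^3).$$
If $L\le1/25$, then $18e^{4L}<25$, so $L\ge1/(25\lambda^3)$. If $L>1/25$, the claim is immediate. ∎

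## Appendix C. Details of the converse

We prove Theorem 3 by approximating $F(x,y)=Mp_{int}(y|x)$ with a function that is constant on blocks, in the manner of spectral regularity lemmas (Szegedy, 2011). Below, "mean" refers to the uniform average over pairs $(x,y)$. The mean of $F$ is $1$.

Fix $0<\tau\le1/4$ and put $\zeta=\frac12e^{-2A_0/\tau}$. We may assume $M\ge1/(\tau^2\zeta)$. Smaller $M$ are covered by choosing $n$ above this threshold, since singleton categories then give $L_n=0$.

**Isolated states are rarely used.** At most $\tau M$ states have $\|r_x\|^2>A_0/\tau$; call them *remote*. Every other state has $Z_x\ge\zeta M$.

Call $u$ *isolated* if $Z_u<\tau\zeta M$. Isolated states are remote. A uniformly random state is encoded as an isolated one with probability at most
$$\tau+\frac1M\sum_{u\text{ isolated}}\frac{Z_u}{\zeta M}\le2\tau .$$

**An inner product formula.** The Gaussian kernel is positive semidefinite, so $W_{uv}+\delta_{uv}=\psi_u\cdot\psi_v$ for some unit vectors $\psi_u$. Define
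$$a_x=M\sum_{u\text{ not isolated}}\frac{E_{xu}}{Z_u}\psi_u,\qquad g_y=\sum_vD_{vy}\psi_v .$$
The mean of $|F-a_x\cdot g_y|$ is at most $2\tau+1/(\tau\zeta M)\le3\tau$. The first term accounts for the omitted paths, and the second for the added diagonal.

With $R=1/(\tau\zeta)$, we have $\|a_x\|\le R$. Also $\|g_y\|\le s_y$, where $s_y=\sum_vD_{vy}$ has average $1$. So $\|g_y\|\le R$ for all but a fraction $\tau$ of the states $y$. Replace the exceptional $g_y$ by zero.

**Rounding.** Project all $a_x$ and $g_y$ onto the top $k$ eigenvectors of $\frac1M\sum_yg_yg_y^T$. The remaining eigenvalues are at most $R^2/k$, so the inner products change by at most $R^4/k$ in mean square.

Choose $k$ large, and round the projections to a fine net of the $k$-dimensional ball of radius $R$. This gives a partition into at most $n_0=n_0(\tau,A_0)$ cells, and a block-constant function within $\tau$ of $a_x\cdot g_y$ in mean.

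Merge all cells with fewer than $\tau M/n_0$ states into a largest cell. This moves at most a fraction $\tau$ of the states, and the resulting partition has resolution $\lceil n_0/\tau\rceil$. We obtain a function $\Phi$, constant on its blocks, with the following property. After discarding a fraction $3\tau$ of the pairs, the remaining pairs contribute at most $4\tau$ to the mean of $|F-\Phi|$.

**Comparing errors.** For $T\ge1$, let $F_T$ and $\Phi_T$ be these functions clipped to $[0,T]$. The mean of $|F_T-\Phi_T|$ is at most $7\tau T$.

Let a bar denote averaging over blocks. This operation fixes $\Phi_T$ and does not increase mean absolute values, and $\bar F\ge\overline{F_T}$. Therefore $(F_T-\bar F)_+$ has mean at most $14\tau T$.

For $0<\sigma<1$, the function $\hat p=((1-\sigma)\bar F+\sigma)/M$ is a coarse model. Pointwise,
$$\log\frac{p_{int}}{\hat p}\le\frac FT+\log\frac1{1-\sigma}+\frac{(F_T-\bar F)_+}{\sigma}.$$
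Averaging with $p\le\kappa/M$ gives, for $n\ge n_0/\tau$,
$$L_n-L\le\frac\kappa T+\log\frac1{1-\sigma}+\frac{14\kappa\tau T}\sigma .$$
Choose $T$, then $\sigma$, then $\tau$, so that the right side is at most $\epsilon$. ∎

**Proof of Corollary 4.** The outer limits exist by monotonicity. For fixed $n$ and $\epsilon$, Theorem 1 eventually applies, and gives
$$J^*\le L_n+\epsilon+\tfrac{25}2\,\alpha\log(40n/\epsilon).$$
Letting $M\to\infty$, then $\alpha\to0$, and finally $\epsilon\to0$ and $n\to\infty$, proves one inequality.

For the other, the collapsed packing costs at most $\log\kappa$, so any minimizer has $A\le2\log\kappa/\alpha$. For each $\alpha$ and $\epsilon$, Theorem 3 then supplies an $n$ with $J^*\ge L_n-\epsilon$ for all $M$. Since $L_n$ is nonincreasing in $n$, this proves the reverse inequality. ∎

## Appendix D. Details of the symmetric calculations

We prove Theorem 5. By Section 3, it suffices to treat symmetric packings with $b\in[0,\infty]$. Centering a packing does not change $L$ or increase $A$. After centering, transitivity gives $\|r_x\|^2=A$ for every $x$.

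**Part (a).** Both $p_{int}$ and $\bar p$ are symmetric stochastic matrices. By Gibbs' inequality,
$$\mathbb E_p\log p_{int}=\mathbb E_{\bar p}\log p_{int}\le\mathbb E_{\bar p}\log\bar p=\mathbb E_p\log\bar p .$$
For a one-way chain, $\bar p=p/2$ wherever $p>0$.

**Part (b).** Let $\Delta_0$ and $\Delta_1$ be the values of $d_{xy}^2/2$ within and between the categories. Each category has variance $\frac{N-1}N\Delta_0\le A$. The squared distance between the two centroids is
$$2\Delta_1-2\,\frac{N-1}N\,\Delta_0\ge0 .$$
Hence $\Delta_0-\Delta_1\le\Delta_0/N\le A/(N-1)$. This is the step where it matters that the distances come from actual points.

The hop stays in its category with probability
$$s=\Big(1+\frac N{N-1}e^{\Delta_0-\Delta_1}\Big)^{-1}\ge\tfrac13e^{-A/(N-1)}.$$
Encoding and decoding each switch category independently, with a common probability $\eta$. The whole pass therefore ends in its starting category with probability
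$$\tfrac12\big(1+(1-2\eta)^2(2s-1)\big)\ge\min(s,\tfrac12).$$
This event is $\mathcal F$, so (1) proves (b).

**Part (c).** The plane has $\nu=q^2+q+1$ points and as many lines. Each point lies on $q+1$ lines and misses $q^2$. The incidence matrix $C$ satisfies $CC^T=qI+\mathbf 1\mathbf 1^T$. Collineations act transitively on incident point–line pairs and on non-incident ones, and duality exchanges points with lines.

It follows that $r_x\cdot r_y$ takes one value $\beta_1$ on incident pairs, and one value $\beta_0$ on non-incident point–line pairs. Consider
$$B=\frac C{q+1}-\frac{\mathbf 1\mathbf 1^T-C}{q^2}.$$
This matrix annihilates constants, and its norm is $\sqrt q\,\big(\frac1{q+1}+\frac1{q^2}\big)\le2/\sqrt q$. Choose one state from each category, with position $r_P$ for a point $P$ and $r_\ell$ for a line $\ell$. Then
$$\beta_1-\beta_0=\frac1\nu\sum_{P,\ell}B_{P\ell}\;r_P\cdot r_\ell\le\frac{2A}{\sqrt q}.$$

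For a non-incident point–line pair, $Q_{xy}\le1/(q^2N)$, since $q^2N$ states lie at that same distance from $x$. For an incident pair, $Q_{xy}$ is $e^{\beta_1-\beta_0}$ times the non-incident value. So every entry of $Q$ between the point side and the line side is at most
$$\gamma=\frac{e^{2A/\sqrt q}}{q^2N}.$$
The same holds for $E$, since $E_{xy}\le Q_{xy}$ when $x\ne y$.

A path between incident states must change sides in at least one of its three steps. All three matrices are doubly stochastic, so the paths that change sides at a given step contribute at most $\gamma$. Thus $p_{int}(y|x)\le3\gamma$ for incident pairs. These pairs have $p(y|x)=1/((q+1)N)$, so
$$L\ge\log\frac{q^2}{3(q+1)}-\frac{2A}{\sqrt q}\ge\log\frac q5-\frac{2A}{\sqrt q}.$$

**The symmetric construction.** We use the additive constant trick of multidimensional scaling (Lingoes, 1971). For $x\ne y$, put $\tilde p(y|x)=(1-\epsilon)\bar p(y|x)+\epsilon/(M-1)$ and
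$$G_{xy}=\log\big((M-1)\,\tilde p(y|x)\big),\qquad G_{xx}=M\log(e/\epsilon).$$
Off the diagonal, $|G_{xy}|\le(M-1)\tilde p(y|x)+\log(1/\epsilon)$. So $G$ is diagonally dominant, and is the Gram matrix of a symmetric packing with $A=M\log(e/\epsilon)$.

This packing has $Q=\tilde p$ and $Z_x=(M-1)(\epsilon/e)^M\le\epsilon$. Keeping only the paths with no encoding or decoding error gives
$$p_{int}\ge(1+\epsilon)^{-2}(1-\epsilon)\,\bar p .$$
Hence $L\le\bar L+4\epsilon$ for $\epsilon\le\frac12$. ∎
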